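# On log-concavity and majorization for the convergence curves of CG and GMRES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a nonsingular matrix of order $N$ with distinct eigenvalues, and let $M_k$ be the largest relative residual after $k$ steps of GMRES, or of the conjugate gradient (CG) method if $A$ is positive definite. Let $\Gamma$ be $N$ times the condition number of the eigenvectors, divided by the smallest relative distance among the eigenvalues and the origin. With $C$ an absolute constant, we prove the following in exact arithmetic.

1. The sequence $M_k$ is log-concave up to a factor $\Gamma^C$. The asymptotic formula of Beckermann and Kuijlaars for superlinear convergence holds for a single matrix, from both sides, with an explicit error term.
2. The sequence $M_k$ determines all convergence curves of $A$. Call a sequence admissible if any $k$ of its steps, consecutive or not, together give a reduction factor of at most $M_k$. Every convergence curve is within a factor $\Gamma^C$ of an admissible sequence, and every admissible sequence is within a factor $\Gamma^{C\log N}$ of a convergence curve.
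3. There is a positive definite matrix whose CG curves are, up to a factor $\Gamma^{C\log N}$, exactly the GMRES curves of $A$.

*2020 Mathematics Subject Classification.* Primary 65F10; Secondary 31A15, 15A42.

*Key words and phrases.* Conjugate gradient method, GMRES, superlinear convergence, majorization, constrained equilibrium.

## 1. Introduction

Consider a linear system $Ax=b$ of order $N$, with initial approximation $x_0=0$. Let $\mathcal P_k$ be the set of polynomials $p$ of degree at most $k$ with $p(0)=1$. In exact arithmetic, the $k$th residuals of GMRES and, for positive definite $A$, of CG satisfy

$$\|r_k\|_2=\min_{p\in\mathcal P_k}\|p(A)b\|_2\quad\text{and}\quad \|r_k\|_{A^{-1}}=\min_{p\in\mathcal P_k}\|p(A)A^{-1/2}b\|_2,\tag{1.1}$$

respectively. So the CG norms for $b$ are the GMRES norms for $A^{-1/2}b$, and the two methods can be treated together.

The classical estimate for CG is

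$$\frac{\|r_k\|_{A^{-1}}}{\|r_0\|_{A^{-1}}}\le 2\left[\Delta_\kappa^k+\Delta_\kappa^{-k}\right]^{-1},\qquad \Delta_\kappa=\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\tag{1.2}$$

where $\kappa$ is the condition number of $A$. Meinardus [15] found a system that attains it at step $N-1$. Li [12] distinguished sharpness at one step from *global* sharpness, for which one system must serve at all steps. He proved that Meinardus' system stays within a factor $\sqrt2$ of (1.2) throughout.

Meinardus' eigenvalues are Chebyshev nodes, and for them the rate of convergence is essentially constant. Other spectra, such as the equidistant ones in [12, Figure 1.1], show superlinear convergence. For a given matrix the relevant bound is the *worst-case curve*

$$M_k\equiv M_k(A)\stackrel{\rm def}{=}\sup_{b\ne0}\ \min_{p\in\mathcal P_k}\frac{\|p(A)b\|_2}{\|b\|_2}.\tag{1.3}$$

For positive definite $A$, Greenbaum [8] expressed each $M_k$ through $k+1$ of the eigenvalues, the choice of which depends on $k$. See [13] for normal matrices. These results treat one step at a time. The global point of view of [12] suggests two questions.

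(1.4) *Which shapes can the whole sequence $M_0,M_1,\dots,M_{N-1}$ have?*

(1.5) *For a given $A$, what can a single right-hand side do at all steps simultaneously?*

Most of what is known about (1.4) is asymptotic. Beckermann and Kuijlaars [3, 4, 5] considered sequences of matrices with a limiting eigenvalue distribution. They described the $k$th root of the error, as $k/N\to t$, by the constrained equilibrium problem of Rakhmanov [17] and Dragnev and Saff [7]. Beckermann and Helart [2, Conjecture 1.4] conjectured that the resulting upper bound holds for a single matrix, up to a constant factor. They proved this for a class of distributions whose unconverged part of the spectrum is an interval with a fixed right end, and they suspected that it might fail for more complicated sets.

As for (1.5), it is known that convergence curves can be prescribed freely for GMRES [9] and for CG [16]. In those results the matrix is built to fit the curve, whereas in (1.5) it is fixed.

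We answer both questions up to factors that depend only on $N$, the separation of the eigenvalues and the conditioning of the eigenvectors. No limiting distribution is assumed, and the eigenvalues may be complex. Up to such factors, the worst-case curves are the log-concave sequences. Moreover, the spectrum restricts an individual run in only one way: the bound $M_k$ applies to *any* $k$ steps, and not just the first $k$. This is a majorization condition, of the kind that describes the diagonals of Hermitian matrices with given eigenvalues [10].

Section 2 states the three main theorems. They are proved in Sections 3, 4 and 5, and Section 6 contains concluding remarks.

**Notation.** Throughout, $N\ge2$ and $n=N-1$. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line. We write $\kappa(X)=\|X\|_2\|X^{-1}\|_2$. The vector of all ones is $e$, the $j$th coordinate vector is $e_j$, and $\mathbf 1_T$ is the indicator vector of a set $T$. Two positive sequences are *within a factor $K$* if the quotient of their $k$th terms lies in $[1/K,K]$ for all $0\le k\le n$. The potential of a measure $\sigma$ is $U^\sigma(z)=-\int\log|z-w|\,d\sigma(w)$.

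## 2. Convergence curves and main results

We assume that

$$A=X\Lambda X^{-1},\qquad \Lambda=\mathsf{diag}(\lambda_1,\dots,\lambda_N),\tag{2.1}$$

with distinct nonzero $\lambda_j\in\mathbb C$. Put $\lambda_0=0$. Choose $\beta$ and $d>0$ such that $|\lambda_j|\le\beta$ and $|\lambda_i-\lambda_j|\ge d$ for $0\le i<j\le N$, and set

$$\Gamma\equiv\Gamma(A)\stackrel{\rm def}{=}N\,\kappa(X)\,\beta/d\ \ge 2.\tag{2.2}$$

For normal $A$ we take $\kappa(X)=1$. Multiple eigenvalues of a normal matrix can be counted once, since only the length of the component of $b$ in each eigenspace matters.

A *convergence curve* of $A$ is a sequence

$$\varrho_k(b)=\min_{p\in\mathcal P_k}\|p(A)b\|_2/\|b\|_2,\qquad 0\le k\le n,$$

for which $X^{-1}b$ has no zero entry, so that all terms are positive. Any other $b$ is covered by restricting $A$ to an invariant subspace. By (1.1), a positive definite matrix has the same set of curves for CG as for GMRES.

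We recall the constrained equilibrium problem [7, 17]. Let $\sigma$ be a positive measure of mass $N$ on $\mathbb C$, with compact support and continuous potential. For $0\le t<N$ there are a unique measure $0\le\sigma_t\le\sigma$ of mass $t$ and a constant $F$ such that

$$U^{\sigma_t}\le F\ \text{ on }\mathbb C,\qquad U^{\sigma_t}=F\ \text{ on }S(t)=\operatorname{supp}(\sigma-\sigma_t).\tag{2.3}$$

Put $W_\sigma(t)=F-U^{\sigma_t}(0)$. For $\sigma$ on $[0,\infty)$ this is the exponent of Beckermann and Kuijlaars. It is usually written as the integral of Green functions $\int_0^t g_{S(s)}(0,\infty)\,ds$ [3, 6], but we use only (2.3).

**Theorem 2.1.** *Let $A$ and $\Gamma$ be as in (2.1) and (2.2). The following hold for all $0\le k\le n$.*

(1) *There are numbers $0\le\gamma_1\le\dots\le\gamma_n\le C\log\Gamma$, independent of $k$, such that*

$$|\log M_k+\gamma_1+\dots+\gamma_k|\le C\log\Gamma.$$

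(2) *Let $\sigma$ be any positive measure of mass $N$ with compact support and continuous potential, and let*

$$\eta=\sup_{z\in\mathbb C}\Big|U^\sigma(z)+\sum_{j=1}^N\log\max\{|z-\lambda_j|,d/2\}\Big|.$$

*Then $|\log M_k+W_\sigma(k)|\le 2\eta+C\log\Gamma$.*

(3) *Let $\sigma$ be a positive measure of mass $N$ on $[0,1]$ with $\sigma(J)\le H|J|^\alpha$ for all intervals $J$, where $0<\alpha\le1$. Let $A$ be positive definite with eigenvalues $\lambda_j=\min\{x:\sigma([0,x])=j\}$. Then*

$$|\log M_k+W_\sigma(k)|\le C\alpha^{-1}\log H.$$

**Remark 2.1.** If $\sigma$ is $N$ times a fixed probability measure with Hölder continuous distribution function, the error in item (3) is $O(\log N)$. So the inequality conjectured in [2] and its reverse both hold for such measures, whatever the shape of $S(t)$, once the constant is replaced by a logarithm. For the class treated in [2], the upper bound proved there is more precise than ours. Remark 2.3 shows that an absolute constant is impossible in the generality of item (3).

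We turn to (1.5). A positive sequence $\varepsilon_0=1,\varepsilon_1,\dots,\varepsilon_n$ is called *admissible* for $A$ if

$$\prod_{k\in I}\frac{\varepsilon_k}{\varepsilon_{k-1}}\le M_{|I|}\qquad\text{for every } I\subset\{1,\dots,n\}.\tag{2.4}$$

To test this, one sorts the quotients and checks $n$ inequalities.

**Theorem 2.2.** *Let $A$ and $\Gamma$ be as in (2.1) and (2.2).*

(1) *Every convergence curve of $A$ is within a factor $\Gamma^C$ of an admissible sequence.*

(2) *Every admissible sequence is within a factor $\Gamma^{C\log N}$ of a convergence curve of $A$.*

On the scale used in [3] the factors disappear, and the description becomes exact.

**Corollary 2.1.** *Let $A_N$ be matrices of order $N$ as in (2.1), with $\log\Gamma(A_N)=o(N/\log N)$. Suppose that*

$$\max_k|n^{-1}\log M_k(A_N)+w(k/n)|\to0$$

*for a continuous function $w$ on $[0,1]$. Let $f$ be continuous on $[0,1]$ with $f(0)=0$. Then the $A_N$ have convergence curves with $\max_k|n^{-1}\log\varrho_k(b_N)+f(k/n)|\to0$ if and only if*

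$$\sum_i\big[f(t_i)-f(s_i)\big]\ge w\Big(\sum_i(t_i-s_i)\Big)\tag{2.5}$$

*for every finite family of nonoverlapping intervals $[s_i,t_i]\subset[0,1]$.*

**Remark 2.2.** The function $w$ is convex by Theorem 2.1. Hence (2.5) holds for each of

$$f(t)=w(t),\qquad f(t)=t\,w(1),\qquad f(t)=w(1)-w(1-t).$$

When $w$ is strictly convex, the same matrices therefore have accelerating, linear and decelerating runs, all ending at the worst-case value on this scale. The condition is also preserved by taking convex combinations of functions $f$.

For example, let $A_N=\mathsf{diag}(1,2,\dots,N)$, for which $\Gamma=N^2$. Theorem 2.1(3) and the formula for the uniform distribution in [3] give $w(t)=\int_0^t\operatorname{artanh}s\,ds$. The linear run has the rate $e^{-w(1)}=1/2$ per step.

The last theorem is a converse to Theorem 2.1(1).

**Theorem 2.3.** (1) *For any $0\le\gamma_1\le\dots\le\gamma_n$ there is a positive definite $B$ of order $N$, with $\Gamma(B)\le N^3e^{\gamma_n}$, such that*

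$$|\log M_k(B)+\gamma_1+\dots+\gamma_k|\le C(\gamma_n+\log N)\qquad\text{for }0\le k\le n.$$

(2) *For $A$ and $\Gamma$ as in (2.1) and (2.2) there is a positive definite $B$ of order $N$ with the following properties. We have $\Gamma(B)\le\Gamma^C$, and $M_k(B)$ is within a factor $\Gamma^C$ of $M_k(A)$. Every GMRES curve of $A$ is within a factor $\Gamma^{C\log N}$ of a CG curve of $B$, and conversely.*

**Remark 2.3.** A power of $\Gamma$ cannot be avoided in Theorems 2.1(1) and 2.2(1). Take $A=\mathsf{diag}(1-s,1,2-s,2)$ with $0<s<1/4$, so that $\Gamma=8/s$, and take $b=e$.

For $p\in\mathcal P_1$ we have $2p(1)-p(2)=1$, so $M_1\ge\varrho_1\ge c$. The polynomial $(1-z)(1-z/2)$ gives $\varrho_2\le M_2\le Cs$. The four Lagrange basis polynomials are $O(1/s)$ at the origin, so $M_3\ge\varrho_3\ge cs$.

If $M_k$ is within a factor $K$ of a log-concave sequence, then $M_1M_3\le K^4M_2^2$, whence $K^4\ge c/s$. If $\varrho_k$ is within a factor $K$ of an admissible sequence, then (2.4) with $I=\{1,3\}$ gives $K^3\ge c/s$.

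After scaling, these eigenvalues are those of Theorem 2.1(3) for the uniform measure $\sigma$ of mass $4$ on $[1-2s,1]\cup[2-2s,2]$. One of the two intervals carries at least half of $\sigma_1$, so $W_\sigma(1)\ge\frac12\log(1/s)-C$. Since $M_1\ge c$, the inequality $\log M_k\le C-W_\sigma(k)$ fails for small $s$.

**Remark 2.4.** The theorems are informative when $\log\Gamma$ is small compared with $-\log M_k$. Polynomial bounds on $\Gamma$ are typical, even near nonnormal or defective matrices.

Let $\|A_0\|_2\le1$ and $\|A_0^{-1}\|_2\le1/(8s)$, and let $Y$ have independent centered complex Gaussian entries of variance $1/N$. By [1], with probability $1-O(1/N)$ we have $\|Y\|_2\le4$, and both the eigenvector condition number and the reciprocal eigenvalue gap of $A=A_0+sY$ are at most $(N/s)^C$. Then $\Gamma(A)\le(N/s)^C$. The conclusions concern $A$, whose curves may differ from those of $A_0$.

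## 3. Proof of Theorem 2.1

Scaling $A$ and $\sigma$ together changes none of the quantities involved, so let $\beta=1$. Put $L=\log\Gamma$, and for $g\in\mathbb C^N$ define

$$R_k(g)=\min_{p\in\mathcal P_k}\|p(\Lambda)g\|_2.$$

With $g=X^{-1}b$,

$$\varrho_k(b)\ \text{ is within a factor }\kappa(X)\text{ of }\ R_k(g)/R_0(g).\tag{3.1}$$

Since $\|p(\Lambda)\|_2\le\|p(\Lambda)e\|_2$, we also have

$$\frac{R_k(e)}{\sqrt N\,\kappa(X)}\le M_k\le\kappa(X)R_k(e).\tag{3.2}$$

We first replace the logarithmic kernel by a nearby matrix that obeys an exact maximum principle. The matrix, and the real vectors on which it acts, are indexed by $0,1,\dots,N$. We write $\Sigma v$ for the sum of the entries of $v$.

**Lemma 3.1.** *There are a number $\rho=cd/N\le d/(4N)$ and real symmetric matrices $G$ and $\mathcal L$ with the following properties.*

(a) *For all $i,j$, we have $\big|G_{ij}+\log\max\{|\lambda_i-\lambda_j|,\rho\}\big|\le1/N$.*

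(b) *If $v\ne0$ and $\Sigma v\ge0$, then the largest entry of $Gv$ occurs at some index $i$ with $v_i>0$, and at no index with $v_i<0$.*

(c) *$\mathcal L$ is the Laplacian of a connected graph with nonnegative weights. We have $\mathcal LGv=v$ whenever $\Sigma v=0$, and $G\mathcal Lu-u$ is a constant vector for every $u$.*

*Proof.* Let $a(x)$ be the potential kernel of simple random walk on $\mathbb Z^2\subset\mathbb C$. We use the following facts [11, Section 4.4]. The function $a$ is even and $a(0)=0$. The mean of $a$ over the four neighbors of $x$ equals $a(x)$ for $x\ne0$, and equals $1$ for $x=0$. For an absolute constant $c_0$,

$$\tfrac\pi2a(x)=\log|x|+c_0+O(|x|^{-2}).$$

Let $x_j$ be a lattice point nearest to $\lambda_j/(e^{c_0}\rho)$, and set

$$G_{ij}=-\log\rho-\tfrac\pi2a(x_i-x_j).$$

For small $c$ the $x_j$ are distinct, and $G_{ij}=-\log|\lambda_i-\lambda_j|+O(\rho/d)$ for $i\ne j$. This gives (a) once $c$ is small enough.

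For (b), consider the function

$$\psi(x)=\sum_jv_j\big[-\log\rho-\tfrac\pi2a(x-x_j)\big],\qquad x\in\mathbb Z^2.$$

Then $\psi(x_i)=(Gv)_i$. The excess of $\psi(x)$ over its mean at the neighbors of $x$ is $\frac\pi2v_j$ if $x=x_j$, and is zero elsewhere.

If $\Sigma v>0$, then $\psi\to-\infty$ at infinity, so its maximizers form a nonempty finite set. Some maximizer has a neighbor outside this set. The excess there is positive, so that maximizer is an $x_i$ with $v_i>0$. If $\Sigma v=0$, increase a positive entry of $v$ by $\epsilon$ and let $\epsilon\to0$. In both cases

$$\sup_{\mathbb Z^2}\psi=\max_{v_i>0}\psi(x_i).$$

Consequently, if $Gv$ is largest at $j$, then $x_j$ is a global maximizer of $\psi$. Its excess is nonnegative, so $v_j\ge0$. This proves (b).

By (b), $Gv$ is not constant if $v\ne0$ and $\Sigma v=0$. So $v\mapsto Gv$ is injective, hence bijective, from $\{\Sigma v=0\}$ to the space of vectors modulo constants. Let $\mathcal Lu$ be the preimage of the class of $u$. Both identities in (c) follow, and the null space of $\mathcal L$ consists of the constant vectors. The matrix $\mathcal L$ is symmetric because $\tilde u^T\mathcal Lu=(\mathcal L\tilde u)^TG(\mathcal Lu)$. Finally, $G(-\mathcal Le_j)$ is largest at every $i\ne j$, so (b) gives $\mathcal L_{ij}\le0$. □

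Define

$$\ell=\max_{i,j}G_{ij}-\min_{i,j}G_{ij},\qquad \operatorname{osc}(v)=\max_i(Gv)_i-\min_i(Gv)_i,\qquad \Phi(v)=\max_i(Gv)_i-(Gv)_0.$$

By (a), $\ell\le CL$. The function $\operatorname{osc}$ is a seminorm. The function $\Phi$ is nonnegative, subadditive and positively homogeneous, and

$$|\Phi(v)-\Phi(v')|\le\operatorname{osc}(v-v'),\qquad \Phi(v)\le\operatorname{osc}(v)\le\ell\,\|v\|_1.\tag{3.3}$$

Let $\mathcal N=\{1,\dots,N\}$. For $0\le t\le N$ put

$$\mathcal M_t=\{\mu:\ 0\le\mu\le\mathbf 1_{\mathcal N},\ \Sigma\mu=t\},\qquad W(t)=\min_{\mu\in\mathcal M_t}\Phi(\mu).\tag{3.4}$$

Note that $\mu_0=0$ for $\mu\in\mathcal M_t$. The function $W$ is convex and nonnegative, and $W(0)=0$.

For $T\subset\mathcal N$ let $\pi_T(z)=\prod_{i\in T}(1-z/\lambda_i)$. By (a),

$$\big|\log|\pi_T(\lambda_j)|+(G\mathbf 1_T)_j-(G\mathbf 1_T)_0\big|\le2\qquad\text{for }j\in\mathcal N\setminus T.\tag{3.5}$$

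Lagrange interpolation, evaluated at the origin as in [12, Lemma 4.2] and [13], gives

$$1=\sum_{j\in T}\frac{p(\lambda_j)}{\pi_{T\setminus\{j\}}(\lambda_j)}\qquad\text{for }p\in\mathcal P_{|T|-1}.\tag{3.6}$$

The next lemma turns a fractional selection of eigenvalues into a set. Its proof is a variant of the classical exchange argument for Fekete points.

**Lemma 3.2.** *Let $k$ be an integer and $\mu\in\mathcal M_k$. There is a set $T$ with $|T|=k$ such that*

$$\{j:\mu_j=1\}\subset T\subset\{j:\mu_j>0\}\quad\text{and}\quad\operatorname{osc}(\mathbf 1_T-\mu)\le\ell.$$

*Proof.* Sets of size $k$ satisfying the two inclusions exist. Among them, choose one that minimizes $v^TGv$, where $v=\mathbf 1_T-\mu$. We may assume $v\ne0$.

Apply Lemma 3.1(b) to $v$ and $-v$. The vector $Gv$ is largest at some $i$ with $v_i>0$, and smallest at some $j$ with $v_j<0$. Thus $i\in T$, $\mu_i<1$, $j\notin T$ and $\mu_j>0$, so replacing $i$ by $j$ preserves the inclusions. By minimality,

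$$0\le2(Gv)_j-2(Gv)_i+G_{ii}+G_{jj}-2G_{ij}\le-2\operatorname{osc}(v)+2\ell.\qquad\square$$

Now fix $g\in\mathbb C^N$ with no zero entry. Put $q_j=-\log|g_j|$ for $j\in\mathcal N$, and $q_0=0$. For $0\le k\le n$ let $\mu^k$ minimize $\frac12\mu^TG\mu+q^T\mu$ over $\mathcal M_k$, and define

$$F_k=\min\{(G\mu^k+q)_j:\ j\in\mathcal N,\ \mu^k_j<1\},\qquad h_k=F_k-(G\mu^k)_0.$$

Moving a small amount of mass from one entry to another cannot lower the minimum. Hence, for $j\in\mathcal N$,

$$(G\mu^k+q)_j\le F_k\ \text{ if }\mu^k_j>0,\qquad (G\mu^k+q)_j\ge F_k\ \text{ if }\mu^k_j<1.\tag{3.7}$$

The following two lemmas are finite counterparts of the monotonicity of equilibrium measures [6] and of the asymptotic analysis of special right-hand sides [5].

**Lemma 3.3.** *For $1\le k\le n$, we have $\mu^k-\mu^{k-1}\in\mathcal M_1$ and $\Phi(\mu^k-\mu^{k-1})\le h_k-h_{k-1}$.*

*Proof.* Let $v=\mu^k-\mu^{k-1}$, so that $\Sigma v=1$. If $v_j>0$, then $\mu^k_j>0$ and $\mu^{k-1}_j<1$, and (3.7) gives $(Gv)_j\le F_k-F_{k-1}$. By Lemma 3.1(b), all entries of $Gv$ obey this bound. This proves the inequality for $\Phi$.

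If $v_j<0$, then (3.7) gives $(Gv)_j\ge F_k-F_{k-1}$. So $Gv$ would be largest at $j$, which Lemma 3.1(b) excludes. Hence $v\ge0$. □

**Lemma 3.4.** *For $0\le k\le n$, we have $|\log R_k(g)+h_k|\le CL$.*

*Proof.* Let $T$ be given by Lemma 3.2 for $\mu=\mu^k$. If $j\in\mathcal N\setminus T$, then $\mu_j<1$. So (3.5) and (3.7) give

$$\log|g_j\pi_T(\lambda_j)|\le-(G\mu+q)_j+(G\mu)_0+\ell+2\le-h_k+\ell+2.$$

The polynomial $\pi_T\in\mathcal P_k$ vanishes at the other eigenvalues. Therefore $R_k(g)\le\sqrt N\,e^{-h_k+\ell+2}$.

For the lower bound, let $Q=\{j\in\mathcal N:(G\mu+q)_j\le F_k\}$. This set contains the support of $\mu$, and hence contains $T$. By the definition of $F_k$ it also contains an index with $\mu_j<1$. Thus $|Q|>\sum_{j\in Q}\mu_j=k$, and we may choose $T\subset T'\subset Q$ with $|T'|=k+1$.

For $j\in T'$ we have $\operatorname{osc}(\mathbf 1_{T'\setminus\{j\}}-\mu)\le3\ell$. So (3.5) gives

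$$-\log|g_j\pi_{T'\setminus\{j\}}(\lambda_j)|\le(G\mu+q)_j-(G\mu)_0+3\ell+2\le h_k+3\ell+2.$$

By (3.6) for $T'$ and the Cauchy–Schwarz inequality, every $p\in\mathcal P_k$ satisfies

$$1\le\sqrt N\,e^{h_k+3\ell+2}\,\|p(\Lambda)g\|_2.\qquad\square$$

We now take $g=e$, that is, $q=0$, and write $\bar\mu^k$ for the corresponding vectors $\mu^k$.

**Lemma 3.5.** *Let $q=0$ and $0\le k\le n$. Then $G\bar\mu^k$ is largest at every $j\in\mathcal N$ with $\bar\mu^k_j<1$, and $h_k=\Phi(\bar\mu^k)=W(k)$.*

*Proof.* The case $k=0$ is trivial. For $k\ge1$, Lemma 3.1(b) and (3.7) show that the largest entry of $G\bar\mu^k$ is $F_k$, and that it occurs at every $j\in\mathcal N$ with $\bar\mu^k_j<1$. Hence $h_k=\Phi(\bar\mu^k)$.

Let $\mu\in\mathcal M_k$ with $v=\mu-\bar\mu^k\ne0$. The vector $Gv$ is largest at some $j$ with $v_j>0$. There $j\in\mathcal N$ and $\bar\mu^k_j<1$, so

$$\Phi(\mu)\ge(G\mu)_j-(G\mu)_0=\Phi(\bar\mu^k)+(Gv)_j-(Gv)_0\ge\Phi(\bar\mu^k).\qquad\square$$

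*Proof of Theorem 2.1.* By (3.2) and Lemmas 3.4 and 3.5, there is an absolute constant $C_1>0$ such that

$$|\log M_k+W(k)|\le C_1L\qquad\text{for }0\le k\le n.\tag{3.8}$$

Put $\gamma_k=W(k)-W(k-1)$ and $\omega_k=\bar\mu^k-\bar\mu^{k-1}$ for $1\le k\le n$, and put $\omega_N=\mathbf 1_{\mathcal N}-\bar\mu^n$. Lemmas 3.3 and 3.5 give $\Phi(\omega_k)\le\gamma_k$, and subadditivity gives the reverse inequality. Thus

$$\omega_1,\dots,\omega_N\in\mathcal M_1,\qquad\sum_{k=1}^N\omega_k=\mathbf 1_{\mathcal N},\qquad\Phi(\omega_k)=\gamma_k\quad(k\le n).\tag{3.9}$$

In particular $0\le\gamma_k\le\ell$. The $\gamma_k$ are nondecreasing because $W$ is convex. This proves item (1).

For item (2) we may assume $k\ge1$. We use two standard facts about compactly supported positive measures [19, Section II.3].

- *Maximum principle.* If $U^\nu\le a$ on $\operatorname{supp}\nu$, then $U^\nu\le a$ everywhere.
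- *Domination principle.* If $\nu$ and $\nu'$ have equal mass, $\nu$ has finite energy, and $U^\nu-U^{\nu'}\le a$ on $\operatorname{supp}\nu$, then this inequality holds everywhere.

Let $\tau_j$ be the uniform probability measure on the circle $|z-\lambda_j|=\rho$. Its potential is $-\log\max\{|z-\lambda_j|,\rho\}$. Put

$$\hat\sigma=\sum_{j\in\mathcal N}\tau_j,\qquad\hat\mu=\sum_{j\in\mathcal N}\bar\mu^k_j\tau_j,\qquad\hat u=\max_i(G\bar\mu^k)_i-U^{\hat\mu}.$$

By Lemma 3.1(a) and $\rho\le d/(4N)$, the potential $U^{\hat\mu}$ differs by at most $2$ from $(G\bar\mu^k)_j$ on the $j$th circle, and from $(G\bar\mu^k)_0$ at the origin. The maximum principle and Lemma 3.5 therefore give

$$\hat u\ge-2\ \text{ on }\mathbb C,\qquad\hat u\le2\ \text{ on }\operatorname{supp}(\hat\sigma-\hat\mu),\qquad|\hat u(0)-W(k)|\le2.$$

Let $u=F-U^{\sigma_k}$ be as in (2.3), so that $u\ge0$ on $\mathbb C$ and $u=0$ on $\operatorname{supp}(\sigma-\sigma_k)$. Let $V=U^\sigma-U^{\hat\sigma}$. Each point is at distance less than $d/2$ from at most one eigenvalue, so

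$$|V|\le\eta'\stackrel{\rm def}{=}\eta+\log\frac d{2\rho}\le\eta+CL.$$

The measures $\sigma-\sigma_k$ and $\hat\sigma-\hat\mu$ have finite energy and the same mass $N-k>0$. Up to an additive constant, the difference of their potentials is $V+u-\hat u$. This function is at most $\eta'+2$ on the support of the first measure, and at least $-\eta'-2$ on the support of the second. By the domination principle both bounds hold everywhere. Hence $|u(0)-\hat u(0)|\le2\eta'+2$. Since $u(0)=W_\sigma(k)$, item (2) follows from (3.8).

For item (3), note that $H\ge N$ and $\sigma([\lambda_{j-1},\lambda_j])=1$. We may therefore take $\beta=1$ and $d=H^{-1/\alpha}$, and then $\Gamma\le H^{2/\alpha}$. For $r>0$ let $\chi_r(x)=-\log\max\{|z-x|,r\}$. Then

$$0\le U^\sigma(z)-\int\chi_r\,d\sigma=\int_0^r\sigma(\{x:|x-z|<s\})\,\frac{ds}s\le\frac{H(2r)^\alpha}\alpha.$$

Letting $r\to0$ shows that $U^\sigma$ is continuous. For $r=d/2$ the right-hand side is $1/\alpha$.

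On $[0,1]$ the function $\chi_{d/2}$ is unimodal, with total variation at most $2\log(1+2/d)$. The distribution function of $\sigma$ and the counting function of the $\lambda_j$ differ by at most $1$, and they agree at both ends of the interval. Integration by parts now gives

$$\eta\le\alpha^{-1}+2\log(1+2/d)\le C\alpha^{-1}\log H,$$

and item (2) applies. □

## 4. Proof of Theorem 2.2

Lemma 3.2 rounds one vector. To construct a right-hand side we must round a whole chain of vectors to a chain of sets. The tool is the next lemma, a finite form of the Skorokhod embedding for Markov processes; compare [18].

**Lemma 4.1.** *Let $\xi_1,\dots,\xi_m\in\mathcal M_1$ have sum $\mu$, where $m\ge1$. Let $T\subset\mathcal N$ satisfy $|T|=m$ and $\operatorname{osc}(\mathbf 1_T-\mu)\le\ell$. Then there are $\xi'_1,\dots,\xi'_m\in\mathcal M_1$ with sum $\mathbf 1_T$ such that*

$$\operatorname{osc}\Big(\sum_{t\in J}(\xi_t-\xi'_t)\Big)\le\ell+1\qquad\text{for every }J\subset\{1,\dots,m\}.$$

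*Proof.* Add a constant to $G(\mu-\mathbf 1_T)$ to obtain a vector $u$ with entries in $[1,\ell+1]$. Then $\mathcal Lu=\mu-\mathbf 1_T$. Let $D$ be diagonal, with $D_{jj}=1/u_j$ for $j\in T$ and $D_{jj}=0$ otherwise. Then $Du=\mathbf 1_T$ and $(\mathcal L+D)u=\mu$.

Since the graph is connected and $D\ne0$, the matrix $\mathcal L+D$ is positive definite. Its off-diagonal entries are nonpositive, so its inverse is entrywise nonnegative. Put

$$u^t=(\mathcal L+D)^{-1}\xi_t\ge0,\qquad\xi'_t=Du^t\ge0.$$

Then $\sum_tu^t=u$ and $\sum_t\xi'_t=\mathbf 1_T$. Also $\xi_t-\xi'_t=\mathcal Lu^t$ has zero sum, so $\xi'_t\in\mathcal M_1$. By Lemma 3.1(c), the vector $G\sum_{t\in J}(\xi_t-\xi'_t)$ equals $\sum_{t\in J}u^t$ up to a constant. The latter vector lies between $0$ and $u$. □

**Lemma 4.2.** *Let $\xi_1,\dots,\xi_m\in\mathcal M_1$ have sum $\mathbf 1_S$, where $S\subset\mathcal N$. Then there are sets $\emptyset=S_0\subset S_1\subset\dots\subset S_m=S$ with $|S_k|=k$ such that*

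$$\operatorname{osc}\Big(\mathbf 1_{S_k}-\sum_{t\le k}\xi_t\Big)\le(\ell+1)\lceil\log_2m\rceil\qquad\text{for }0\le k\le m.$$

*Proof.* We use induction on $m$. The case $m=1$ is trivial. For $m\ge2$ let $m'=\lceil m/2\rceil$ and $\mu=\sum_{t\le m'}\xi_t$. Lemma 3.2 gives $T\subset S$ with $|T|=m'$ and $\operatorname{osc}(\mathbf 1_T-\mu)\le\ell$. Taking complements,

$$\operatorname{osc}\Big(\mathbf 1_{S\setminus T}-\sum_{t>m'}\xi_t\Big)\le\ell.$$

Apply Lemma 4.1 to each half. We obtain vectors $\xi'_t\in\mathcal M_1$, of which the first $m'$ sum to $\mathbf 1_T$ and the others to $\mathbf 1_{S\setminus T}$.

For every $k$ we have $\operatorname{osc}\big(\sum_{t\le k}(\xi_t-\xi'_t)\big)\le\ell+1$. For $k\le m'$ this is the bound for the first half. For $k>m'$ the sum equals $-\sum_{t>k}(\xi_t-\xi'_t)$, and the bound for the second half applies.

Now order $T$ and $S\setminus T$ by the induction hypothesis, applied to the $\xi'_t$, and list $T$ first. The errors add up to at most $(\ell+1)(1+\lceil\log_2m'\rceil)=(\ell+1)\lceil\log_2m\rceil$. □

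We prove item (2) of Theorem 2.2 in a stronger form that will be needed again.

**Lemma 4.3.** *Let $E\ge0$. Let $\varepsilon_0=1,\varepsilon_1,\dots,\varepsilon_n$ be positive, and suppose that $y_k=\log(\varepsilon_{k-1}/\varepsilon_k)$ satisfies*

$$\sum_{k\in I}y_k\ge-\log M_{|I|}-E\qquad\text{for every }I\subset\{1,\dots,n\}.$$

*Then $\varepsilon_k$ is within a factor $e^{2E}\Gamma^{C\log N}$ of a convergence curve of $A$.*

*Proof.* Put $E'=E+C_1L$ and $\tilde\gamma=(\gamma_1-E',\gamma_2,\dots,\gamma_n)^T$. The entries of $\tilde\gamma$ are nondecreasing. By (3.8), for $1\le k\le n$ the sum of the $k$ smallest $y_i$ is at least $W(k)-E'$, which is the sum of the $k$ smallest $\tilde\gamma_i$. This is weak supermajorization. It implies that $y\ge P\tilde\gamma$ entrywise for some doubly stochastic matrix $P$ [14, 5.A.9.a and 2.B.2].

With the vectors in (3.9), define

$$\xi_t=\sum_{s=1}^nP_{ts}\,\omega_s\quad(1\le t\le n),\qquad\xi_N=\omega_N.$$

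These lie in $\mathcal M_1$ and sum to $\mathbf 1_{\mathcal N}$. For $t\le n$,

$$\Phi(\xi_t)\le\sum_sP_{ts}\gamma_s\le y_t+E'P_{t1}.$$

Apply Lemma 4.2, and relabel the eigenvalues so that $S_k=\{1,\dots,k\}$. For $0\le i\le k\le n$ let $T_{ik}=\{i+1,\dots,k+1\}$. By (3.3), subadditivity and $\sum_tP_{t1}=1$,

$$\Phi(\mathbf 1_{T_{ik}})\le\sum_{t=i+1}^k\Phi(\xi_t)+\ell+2(\ell+1)\lceil\log_2N\rceil\le\log\frac{\varepsilon_i}{\varepsilon_k}+E+CL\log N.$$

Removing one index from $T_{ik}$ changes $\Phi$ by at most $\ell$. So (3.5) gives

$$\frac1{|\pi_{T_{ik}\setminus\{j\}}(\lambda_j)|}\le K\frac{\varepsilon_i}{\varepsilon_k}\quad\text{for }j\in T_{ik},\qquad\text{where }K=e^E\Gamma^{C\log N}.\tag{4.1}$$

Define $g$ by

$$g_{k+1}=\varepsilon_k/|\pi_{S_k}(\lambda_{k+1})|,\qquad0\le k\le n.$$

The first $i$ entries of $\pi_{S_i}(\Lambda)g$ vanish. For $k\ge i$, (4.1) with $j=k+1$ gives

$$g_{k+1}|\pi_{S_i}(\lambda_{k+1})|=\frac{\varepsilon_k}{|\pi_{T_{ik}\setminus\{k+1\}}(\lambda_{k+1})|}\le K\varepsilon_i.$$

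Hence $R_i(g)\le\sqrt N\,K\varepsilon_i$. In the other direction, for $i\le k$, (4.1) with $j=i+1$ gives

$$g_{i+1}|\pi_{S_{k+1}\setminus\{i+1\}}(\lambda_{i+1})|=\varepsilon_i\,|\pi_{T_{ik}\setminus\{i+1\}}(\lambda_{i+1})|\ge\varepsilon_k/K.$$

By (3.6) for $S_{k+1}$ and the Cauchy–Schwarz inequality, $R_k(g)\ge\varepsilon_k/(\sqrt N\,K)$.

Thus $R_k(g)/R_0(g)$ is within a factor $NK^2$ of $\varepsilon_k$. Take $b=Xg$ and use (3.1). □

*Proof of Theorem 2.2.* Item (2) is Lemma 4.3 with $E=0$.

For item (1), let $\mu^k$ and $h_k$ belong to $g=X^{-1}b$, and put $y_k=h_k-h_{k-1}$. By (3.1) and Lemma 3.4, $\varrho_k(b)$ is within a factor $\Gamma^C$ of $\exp(-y_1-\dots-y_k)$.

By Lemma 3.3 the increments $\mu^k-\mu^{k-1}$ lie in $\mathcal M_1$, and their total is $\mu^n\le\mathbf 1_{\mathcal N}$. So the sum of those with $k\in I$ lies in $\mathcal M_{|I|}$. Therefore

$$\sum_{k\in I}y_k\ge\Phi\Big(\sum_{k\in I}(\mu^k-\mu^{k-1})\Big)\ge W(|I|).\tag{4.2}$$

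It remains to replace $W(k)$ by $\varphi_k=-\log M_k$. We do so by raising the smallest $y_k$. Choose $\theta$ with

$$\sum_{k=1}^n\max\{\theta-y_k,0\}=2C_1L,$$

and put $y'_k=\max\{y_k,\theta\}$ and $\varepsilon_k=\exp(-y'_1-\dots-y'_k)$. Then $\varepsilon_k$ is still within a factor $\Gamma^C$ of $\varrho_k(b)$. Let $m\ge1$ be the number of indices with $y_k<\theta$, and let $Y(k)$ be the sum of the $k$ smallest $y'_i$. We must show that $Y(k)\ge\varphi_k$.

For $k\ge m$, (4.2) and (3.8) give $Y(k)\ge W(k)+2C_1L\ge\varphi_k$. In particular,

$$m\theta=Y(m)\ge W(m)+2C_1L.$$

For $1\le k<m$ let $s=\lfloor m/k\rfloor$, so that $m/2\le sk\le m$. Multiplying residual polynomials shows that $M_{sk}\le M_k^s$. By (3.8) and the convexity of $W$,

$$s\varphi_k\le\varphi_{sk}\le W(sk)+C_1L\le\frac{sk}m\big(W(m)+2C_1L\big)\le sk\theta=sY(k).$$

So $\varepsilon_k$ is admissible. □

*Proof of Corollary 2.1.* Suppose that such curves exist, and fix a family of intervals. Replace each curve by an admissible sequence from Theorem 2.2(1). Apply (2.4) to the union of the sets $\{k:\lfloor ns_i\rfloor<k\le\lfloor nt_i\rfloor\}$. Taking logarithms, dividing by $n$ and letting $N\to\infty$ gives (2.5).

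Conversely, assume (2.5), and put $\varepsilon_k=\exp(-nf(k/n))$. Then

$$\sum_{k\in I}\log(\varepsilon_{k-1}/\varepsilon_k)\ge n\,w(|I|/n)\ge-\log M_{|I|}-o(N),$$

uniformly in $I$. Lemma 4.3 gives a curve within a factor $e^{o(N)}$ of $\varepsilon_k$. □

## 5. Proof of Theorem 2.3

The eigenvalues in Meinardus' example follow the arcsine distribution of one interval, and they produce one rate. To produce the rates $\gamma_j$, we superpose such distributions on nested intervals.

Put $\gamma_N=\gamma_n$. For $1\le j\le N$ let $\nu_j$ be the arcsine probability measure of

$$J_j=[\tanh^2(\gamma_j/2),\,1].$$

The intervals decrease with $j$. The potential $U^{\nu_j}$ takes its maximum at every point of $J_j$. This maximum exceeds $U^{\nu_j}(0)$ by the Green function of $J_j$ at the origin, namely

$$\log\frac{1+\tanh(\gamma_j/2)}{1-\tanh(\gamma_j/2)}=\gamma_j.$$

Let $\sigma=\nu_1+\dots+\nu_N$. For $k\le n$, the measure $\nu_1+\dots+\nu_k$ satisfies (2.3) with $S(k)=J_{k+1}$. Hence

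$$W_\sigma(k)=\gamma_1+\dots+\gamma_k.$$

Among the subintervals of $J_j$ of a given length, one at an end has the largest measure. So for every interval $J\subset J_j$,

$$\nu_j(J)\le\frac2\pi\arcsin\sqrt{|J|/|J_j|}\le\sqrt{|J|/|J_j|}.$$

Also $|J_j|=\cosh^{-2}(\gamma_j/2)\ge e^{-\gamma_n}$. Thus Theorem 2.1(3) applies with $\alpha=1/2$ and $H=Ne^{\gamma_n/2}$. Let $B$ be diagonal with the eigenvalues defined there. We may take $\beta=1$ and $d=H^{-2}$, which gives $\Gamma(B)=N^3e^{\gamma_n}$. This proves item (1).

For item (2), apply item (1) to the numbers $\gamma_k$ of Theorem 2.1(1). Since $\gamma_n\le C\log\Gamma$, we have $\Gamma(B)\le\Gamma^C$, and $M_k(B)$ is within a factor $\Gamma^C$ of $M_k(A)$.

By Theorem 2.2(1), a curve of either matrix is within a factor $\Gamma^C$ of a sequence admissible for that matrix. This sequence satisfies the hypothesis of Lemma 4.3 for the other matrix, with $E=C\log\Gamma$. The lemma gives the required curve. □

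## 6. Concluding remarks

Li [12] showed that one system can follow the Chebyshev bound at every step. We have described what one system can do at every step for any nonsingular matrix with distinct eigenvalues, up to factors controlled by $\Gamma$. The matrix enters only through a nondecreasing list of rates $\gamma_1,\dots,\gamma_n$. The worst-case curve uses them in increasing order. Other right-hand sides can permute, average or increase them, and can do nothing else.

The proofs have three ingredients:

1. the replacement of the logarithmic kernel by a lattice kernel with an exact maximum principle;
2. an exchange argument that rounds a fractional set of eigenvalues with an error of order $\log\Gamma$, however large the set is;
3. a transport lemma that carries this rounding through all steps at once.

By Remark 2.3, the factors in Theorems 2.1(1) and 2.2(1) are best possible apart from the value of $C$. We have not proved the same for Theorem 2.2(2). Its extra $\log N$ in the exponent comes only from the bisection in Lemma 4.2, and we do not know whether it can be removed.
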